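\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\aff}{\mathfrak{aff}(\mathbb{R})}
\newcommand{\Gp}{G_{\mathrm{pol}}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}

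\begin{document}

\title{On the controllability up to conjugation of linear control systems with generic drift on amenable Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear control systems with unrestricted controls on connected amenable Lie groups, which include the solvable groups of every dimension and with any nilradical. Let $\fn$ be the nilradical and $\fe$ the exponential radical, and assume a generic condition on the eigenvalues of the drift. We prove that the system becomes controllable after conjugating its control vectors by an element of $\exp[\fn,\fe]$ if and only if it satisfies the LARC, has no one-input quotient on the affine group of the line, and is controllable on the largest quotient of polynomial growth. The last condition is redundant when that quotient is abelian. In dimension four the conjugation already cannot be omitted. For inner derivations it is not needed. We characterize controllability on every connected solvable group when the drift comes from a regular element, and we determine all connected Lie groups on which the LARC implies controllability for every inner drift.
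\end{abstract}

\section{Introduction}

For a linear system on $\R^n$ with unrestricted controls, Kalman's rank condition decides controllability. Markus \cite{Markus} carried these systems to matrix groups, and Ayala and Tirao \cite{AT} to arbitrary Lie groups. By a theorem of Jouan \cite{J1}, they and their quotients model every transitive control-affine system whose vector fields are complete and generate a finite-dimensional Lie algebra. On a Lie group the Lie algebra rank condition (LARC) is still necessary for controllability but no longer sufficient, and a basic problem is to find what must be added to it.

Most general results assume that a reachable set is open. Da Silva \cite{DS} showed that on a solvable group this implies controllability when the derivation of the drift has imaginary spectrum; see \cite{DS26} for a recent extension. Sufficient conditions for hyperbolic drifts appear in \cite{St}, and for small-time controllability of general control-affine systems in \cite{BP}. Jouan \cite{J2} related systems with inner derivation to invariant systems. Dath and Jouan \cite{DJ,DJ2} studied the affine group of the line and the Heisenberg groups. Ayala and Da Silva \cite{AD} went through the nonnilpotent solvable groups of dimension three, and concluded that there the LARC and the eigenvalues of the derivation decide controllability. They also found a family, the spiral groups $R'_{3,\lambda}$, on which the LARC alone suffices. All the groups in \cite{AD} have abelian nilradical.

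Here we ask what remains of this picture in arbitrary dimension and for an arbitrary nilradical. Taken literally, it fails in dimension four. Example \ref{example} gives two systems with the same drift and conjugate control subalgebras, both satisfying the LARC, of which only one is controllable. Our main result, Theorem \ref{main}, shows that conjugation is the only ambiguity created by the exponentially growing part of the group. For a generic drift on an amenable group, a system is controllable up to a conjugation inside the commutator of the nilradical and the exponential radical exactly when
\begin{itemize}
\item it satisfies the LARC,
\item it has no one-input quotient on the affine group of the line, and
\item it is controllable on the largest quotient $\Gp$ of polynomial growth.
\end{itemize}
No local controllability is assumed. When $\Gp$ is abelian, the criterion is a finite computation in linear algebra. This covers the triangular groups, the Iwasawa groups $AN$ and the solvable groups of negative curvature. Theorem \ref{inputs} deduces a formula for the least number of inputs that control a given generic drift. For abelian $\Gp$, this number exceeds the one required by the LARC by at most one.

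For inner derivations no conjugation is needed, and we obtain two complete answers. On any solvable group, a system whose drift comes from a regular element is controllable if and only if it satisfies the LARC and its control vectors lie in no subalgebra of codimension one (Theorem \ref{inner}). Among all connected Lie groups, those on which the LARC suffices for every inner drift are described by three types of forbidden quotients (Theorem \ref{kalman}). We do not give a general criterion for groups of polynomial growth, nor for degenerate drifts, some of which are treated in \cite{AD}.

The proof of the main theorem has two parts. First, we show that controllability lifts from $\Gp$ to $G$ as soon as the interior of the system semigroup meets the neutral subgroup of one control vector. The reason is that this vector then produces exponentially large motions at polynomial cost. Second, we construct such an interior element one chief factor at a time. On the one-dimensional factors a sign obstruction can appear, and we remove it by conjugating the controls.

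Section 2 recalls the semigroup of a linear system. Section 3 contains the facts about amenable and nilpotent groups that we need, and describes the quotients on the line. The controllability results are stated and proved in Section 4.

\section{Preliminaries}

\subsection{Notations}

Throughout, $G$ is a connected Lie group with Lie algebra $\fg$, and $\pi:\widetilde G\to G$ is its universal covering, with kernel $\Gamma$. The nilradical of $\fg$ is $\fn$, and $N=\exp\fn\subset\widetilde G$. We identify $\aff$ with the matrices $\left(\begin{smallmatrix}a&b\\0&0\end{smallmatrix}\right)$, acting on the line by the vector fields $x\mapsto ax+b$. Control vectors are right-invariant; the inversion of $G$ gives the left-invariant convention of \cite{AD}.

\subsection{Linear vector fields}

A vector field $\X$ on $G$ is \emph{linear} if its flow $\varphi_t$ consists of automorphisms. Then $(d\varphi_t)_e=e^{t\D}$ for a derivation $\D$ of $\fg$. Put
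\[
\fl=\fg\oplus\R X,\qquad [X,W]=\D W\quad(W\in\fg),
\]
and let $L=\widetilde G\rtimes\R$ be the simply connected group of $\fl$. It acts on $G$ by $(a\exp tX)\cdot g=\pi(a)\varphi_t(g)$. The group $\Gamma$ is central in $L$, and the stabilizer of $e$ is $\Gamma\exp(\R X)$.

\subsection{Linear control systems}

A \emph{linear control system} is
\[
\dot g=\X(g)+\sum_{j=1}^m u_jY_j(g),\qquad Y_j\in\fg,
\]
with piecewise constant controls taking values in $\R^m$. It is \emph{controllable} if any point can be steered to any other. Let $\Delta$ be the subalgebra generated by the $Y_j$, and $H\subset\widetilde G$ its connected subgroup. We denote the system by $\Sigma(\X,\Delta)$. The LARC says that no proper $\D$-invariant subalgebra contains $\Delta$, or equivalently that $X$ and $\Delta$ generate $\fl$. It is necessary for controllability.

Let $S\subset L$ be the semigroup of all \emph{words}
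\[
h_0\exp(t_1X)h_1\cdots\exp(t_kX)h_k,\qquad h_i\in H,\quad t_i\ge0,
\]
and let $\Omega=\inter S$. The following facts are standard; see \cite[Chapter 3]{Ju}.

\begin{lemma}\label{semi}
Assume the LARC.
\begin{enumerate}
\item If $J$ is a closed normal subgroup of $L$, the image of $\Omega$ in $L/J$ is the interior of the closure of the image of $S$.
\item $\Omega\neq\emptyset$ and $\cl(S)\,\Omega\,\cl(S)\subset\Omega$.
\item $\Sigma(\X,\Delta)$ is controllable if and only if $\Omega$ acts transitively on $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Krener's theorem, $e\in\cl\Omega$. Denote images in $L/J$ by bars. If $x\in\inter\cl\bar S$, the open set $\bar\Omega^{-1}x$ meets $\bar S$, so $x\in\bar\Omega\bar S=\bar\Omega$. The other inclusion is clear, which proves item 1. In particular $\Omega=\inter\cl S$, and item 2 follows.

The semigroup $S'$ generated by the elements $\exp t(X+\sum u_jY_j)$, $t\geq 0$, has the same closure as $S$. The same argument gives $\inter S'=\inter\cl S'=\Omega$. Controllability means that $S'$ is transitive, and $S'\Omega\subset\Omega\subset S'$ gives item 3.
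\end{proof}

For inner derivations we will use a theorem of Lawson \cite{La}; see also \cite{Sa}.

\begin{theorem}[Lawson]\label{lawson}
Let $G$ be a connected Lie group that is compact modulo its radical. If a subset of $\fg$ generates $\fg$ and lies in no half-space bounded by a subalgebra, then its one-parameter semigroups generate $G$ as a semigroup.
\end{theorem}

\section{Amenable Lie groups}

In this section $G$ is \emph{amenable}, that is, its Levi subalgebras are compact. The nilpotent ideal $[\fl,\operatorname{rad}\fl]$ lies in $\fg$, hence in $\fn$. Therefore
\[
L/N=K\times\R^d
\]
with $K$ compact, connected and semisimple.

\subsection{Roots and the exponential radical}

A \emph{chief factor} is an irreducible $\fl$-module $V=\fa/\fb$, where $\fb\subset\fa\subset\fg$ are ideals of $\fl$. Up to isomorphism there are finitely many. The group $N$ acts trivially on $V$, and by Schur's lemma $\R^d$ acts by real or complex scalars. So $L$ acts on $V$ by similarities of some inner product. All eigenvalues of $\ad W$ on $V$ thus have the same real part $\alpha_V(W)$, and $\alpha_V:\fl\to\R$ is a character.

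\begin{definition}
The factor $V$ is \emph{expanding} if $\alpha_V|_{\fg}\ne0$. If moreover $\dim V=1$, we call $\alpha_V$ a \emph{real root}, and say that it \emph{occurs} in any ideal containing $\fa$. The drift $\X$ is \emph{nondegenerate} if $\alpha(X)\ne0$ for every real root $\alpha$.
\end{definition}

Nondegeneracy asks that certain real eigenvalues of $\D$ be nonzero. It is generic: for any $\D$, it holds for $\D+\ad W$ whenever $W\in\fg$ avoids finitely many affine hyperplanes.

The \emph{exponential radical} $\fe$ is the smallest ideal of $\fg$ such that every $\ad W$, $W\in\fg$, has imaginary spectrum on $\fg/\fe$ (compare \cite{Os}). It is a characteristic ideal. We put
\[
E=\exp\fe\subset\widetilde G,\qquad \Gp=G/\cl\pi(E),\qquad \ff=[\fn,\fe].
\]
By \cite{Gu}, $\Gp$ is the largest quotient of $G$ with polynomial growth.

Call $Y\in\fg$ \emph{generic} if $\alpha_V(Y)\neq0$ for every expanding $V$. Under the LARC we have $\Delta+[\fl,\fl]=\fg$, so $\Delta$ contains generic elements. Given a generic $Y$, write
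\[
\fl=\fl^-\oplus\fl^0\oplus\fl^+
\]
according to the sign of the real parts of the eigenvalues of $\ad Y$. Note that this decomposition comes from a control vector and not from the drift. Let $L^0$ be the connected subgroup of $\fl^0$. It normalizes the subalgebras $\fl^\pm$.

\begin{lemma}\label{structure}
The following hold.
\begin{enumerate}
\item $\fe$ is the subalgebra generated by $\fl^+$ and $\fl^-$. Moreover $\fe\subset\fn$ and $L=EL^0$.
\item $N\cap L^0=\exp(\fn\cap\fl^0)$, and the same holds modulo any ideal of $\fl$ contained in $\fn$.
\item If $X'\in X+\ff$, then $X'$ and $\Delta$ generate $\fl$ if and only if $X$ and $\Delta$ do.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The spaces $\fl^\pm$ lie in $\fe\cap\fn$. The subalgebra they generate is normalized by $\fl^0$, so it is an ideal. On the quotient $\ad Y$ has imaginary spectrum. As $Y$ is generic, the quotient has no expanding factor, and so this ideal contains $\fe$.

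2. The hyperbolic part of $\ad Y$ generates automorphisms of $L$ that fix $L^0$ pointwise. Their fixed set in $N$ is $\exp(\fn\cap\fl^0)$. The same argument applies in the quotients.

3. If a subalgebra $\mathfrak s$ satisfies $\mathfrak s+\ff=\fl$, then $(\mathfrak s\cap\fn)+[\fn,\fn]=\fn$. Since $\fn$ is nilpotent, $\fn\subset\mathfrak s$, and $\mathfrak s=\fl$.
\end{proof}

\subsection{Polynomial estimates in nilpotent groups}

In a simply connected nilpotent group we write $|x|=\|\log x\|$. A quantity is \emph{polynomial in} $\rho$ if it is at most $C(1+\rho)^C$ for a constant $C$.

\begin{lemma}\label{nil}
Let $M$ be a simply connected nilpotent Lie group and $\psi$ an automorphism. Let $M^-,M^0,M^+$ be the subgroups corresponding to the eigenvalues of $d\psi$ of modulus $<1$, $=1$, $>1$.
\begin{enumerate}
\item $|x_1\cdots x_j|$ is polynomial in $\sum|x_i|$, uniformly in $j$.
\item Fix finitely many generators $W_i$ of the Lie algebra. Every $x\in M$ is a product of a bounded number of factors $\exp(tW_i)$, with $|t|$ polynomial in $|x|$.
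\item Every $x$ equals $x^-x^0x^+$, with $x^*\in M^*$ of size polynomial in $|x|$.
\item Every $x$ equals $qy\psi(q)^{-1}$ for some $q\in M$ and $y\in M^0$.
\item Fix a neighborhood $U$ of $e$. Every $x\in M^0$ equals $u_0\psi(u_1)\cdots\psi^{j-1}(u_{j-1})$, with $u_i\in U$ and $j\ge1$ polynomial in $|x|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, represent the $\log x_i$ faithfully by strictly upper triangular matrices $A_i$. The part of degree $k$ of $\prod e^{A_i}$ has norm at most $(\sum\|A_i\|)^k/k!$, and it vanishes once $k$ reaches the size of the matrices. The logarithm is a polynomial map.

For items 2--4, use induction on the nilpotency class $c$. Let $Z$ be the last nontrivial term of the lower central series. Solving the problem in $M/Z$ leaves an error in $Z$, which in items 2 and 3 has polynomial size by item 1. In item 2, the Lie algebra of $Z$ is spanned by brackets $[W_{i_1},[\dots,W_{i_c}]]$. The exponential of $t$ times such a bracket is the iterated group commutator of $\exp(tW_{i_1}),\exp W_{i_2},\dots,\exp W_{i_c}$. In item 3, split the error linearly. In item 4, absorb its $Z^0$-component in $y$, and use that $1-\psi$ is invertible on $Z^-Z^+$.

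For item 5, assume that $M=M^0$ and that $U$ is bounded, and use induction on $\dim M$. Let $V$ be a minimal nonzero $\psi$-invariant subspace of the center. On $V$ the map $\psi$ is an isometry of some norm. Modulo $V$, the element $x$ is a product of the required form and of polynomial length. The powers of $d\psi$ grow polynomially, so by item 1 the error $v\in V$ has polynomial size. Append $j'=O(1+|v|)$ further factors with $u_i=\psi^{-i}(v/j')\in U$.
\end{proof}

\subsection{Homogeneous spaces and barriers}\label{homog}

Let $V=\fa/\fb$ be an expanding chief factor with $\fa\subset\fe$, and denote by bars the images in $L/\exp\fb$. By Lemma \ref{structure}, the group $\exp(V)\bar L^0$ is a semi-direct product $V\rtimes\bar L^0$. It acts on $V$ by affine similarities, and $\bar L^0$ is the stabilizer of $0$. When $\fa=\fe$, this makes $V$ a homogeneous space of $L$. The case of a line gives the obstruction found in \cite{DJ}.

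\begin{definition}
A \emph{barrier} of $\Sigma(\X,\Delta)$ is a $\D$-invariant ideal $\mathfrak k\subset\fg$ such that $\fg/\mathfrak k\simeq\aff$ and $\Delta+\mathfrak k\ne\fg$.
\end{definition}

Barriers can be detected by linear algebra. For a real root $\alpha$, let
\begin{align*}
\mathcal Z_\alpha&=\{\delta\in\fl^*:\ \delta([W,W'])=\alpha(W)\delta(W')-\alpha(W')\delta(W)\text{ for all }W,W'\in\fl\},\\
\mathcal E_\alpha&=\{\lambda\in\fe^*:\ \lambda([W,v])=\alpha(W)\lambda(v)\text{ for all }W\in\fl,\ v\in\fe\},
\end{align*}
and put $\mu_\alpha=\dim\mathcal E_\alpha$. Thus $\delta\in\mathcal Z_\alpha$ means that $\rho=\left(\begin{smallmatrix}\alpha&\delta\\0&0\end{smallmatrix}\right)$ is a homomorphism $\fl\to\aff$. In particular $\ker\delta$ is a subalgebra.

\begin{lemma}\label{barrier}
The following hold.
\begin{enumerate}
\item Every $\lambda\in\mathcal E_\alpha$ extends to some $\delta\in\mathcal Z_\alpha$ vanishing on $\fl^0$, and $\dim\mathcal Z_\alpha=1+\mu_\alpha$.
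\item Under the LARC, there is a barrier if and only if, for some real root $\alpha$, a nonzero $\delta\in\mathcal Z_\alpha$ vanishes on $Y_1,\dots,Y_m$.
\item A system with nondegenerate drift and a barrier is not controllable.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $\lambda\neq0$, then $V=\fe/\ker\lambda$ is an expanding chief factor and $\fl/\ker\lambda=V\rtimes\bar{\fl}^0$. Projection to $V$ gives $\delta$. Hence restriction maps $\mathcal Z_\alpha$ onto $\mathcal E_\alpha$, and its kernel contains $\alpha$. If $\delta$ is in the kernel and $\delta(Y)=0$, then $\delta\circ\ad Y=\alpha(Y)\delta$. As $\ad Y$ has imaginary spectrum on $\fl/\fe$, we get $\delta=0$. So the kernel is $\R\alpha$.

2. Suppose there is a barrier. The algebra $\aff$ has no center and only inner derivations, so the quotient map extends to a homomorphism $\rho:\fl\to\aff$. Its diagonal entry is a real root. By the LARC, $\rho(\Delta)$ is not contained in the ideal of translations. It is therefore the stabilizer of a point, which we take as the origin. Then $\delta(\Delta)=0$.

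Conversely, let $\delta\neq0$ vanish on $\Delta$, and take a generic $Y\in\Delta$. The identity $\delta([Y,X])=\alpha(Y)\delta(X)$ shows that $\delta|_\fg\ne0$. Hence $\rho(\fg)=\aff$, and $\ker\rho\cap\fg$ is a barrier.

3. We may assume the LARC. Let $L$ act on $\R$ through $\rho$ as in item 2. The central subgroup $\Gamma$ acts trivially, and $X$ has a fixed point because $\alpha(X)\ne0$. So $\R$ is an $L$-equivariant quotient of $G$. The group $H$ fixes $0$, and one of the two closed half-lines at $0$ is invariant under $S$.
\end{proof}

\section{Controllability}

\subsection{The general case}

The following is our main result.

\begin{theorem}\label{main}
Let $\Sigma(\X,\Delta)$ be a linear control system on a connected amenable Lie group $G$. If $\X$ is nondegenerate, the following are equivalent:
\begin{itemize}
\item[(i)] $\Sigma(\X,\Ad(g)\Delta)$ is controllable for some $g\in\exp[\fn,\fe]$;
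\item[(ii)] $\Sigma(\X,\Delta)$ satisfies the LARC, has no barrier, and induces a controllable system on $\Gp$.
\end{itemize}
If no real root occurs in $[\fn,\fe]$, or if $\D$ is inner, then (ii) implies that $\Sigma(\X,\Delta)$ itself is controllable, whether or not $\X$ is nondegenerate.
\end{theorem}

We divide the proof into propositions. Assume the LARC and fix a generic $Y\in\Delta$. We say that the system \emph{returns} if
\[
\Omega\cap L^0\ne\emptyset .
\]

\subsubsection{Returning systems}

Call a sequence $(x_k)$ in $L$ \emph{moderate} if $x_k=n_kx$, where $x\in L$ is fixed, $n_k\in N$, and $|n_k|$ is polynomial in $k$. Moderate sequences form a group under termwise multiplication.

The first step of the next proof adapts the Mautner phenomenon \cite{Mo} to semigroups. The second uses a quantitative form of the inclusions of the central and unstable subgroups in the reachable set proved in \cite{DS}.

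\begin{proposition}\label{growth}
Let $\Omega'\subset L$ be an open subsemigroup that meets $L^0$ and is invariant under conjugation by $h=\exp Y$. Let $s\in\Omega'$. There are positive integers $j_k$, polynomial in $k$, such that every moderate sequence $(x_k)$ in $E$ satisfies
\[
x_ks^{j_k}\in\Omega'\quad\text{for all large }k.
\]
\end{proposition}

\begin{proof}
\emph{Step 1.} The image of $\Omega'\cap L^0$ in $K$ is a nonempty open subsemigroup, so it is all of $K$. We can thus choose $s_0\in\Omega'\cap L^0$ whose image in $L/N$ is central. Put
\[
a_k=h^ks_0h^{-k},\qquad b_k=h^{-k}s_0h^k .
\]
The element $c=hs_0h^{-1}s_0^{-1}$ lies in $\exp(\fn\cap\fl^0)$, and
\[
a_k=(h^{k-1}ch^{1-k})\cdots(hch^{-1})\,c\,s_0 .
\]
The powers of $\Ad h$ grow polynomially on $\fl^0$. By Lemma \ref{nil}(1), $(a_k)$ is a moderate sequence in $L^0$. The same holds for $(b_k)$.

If $(y_k)$ is moderate in $\exp\fl^+$, then $h^{-k}y_kh^k\to e$. Hence, for large $k$,
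\[
y_ka_k=h^k\,(h^{-k}y_kh^k\,s_0)\,h^{-k}\in\Omega'.
\]
Likewise $z_kb_k\in\Omega'$ for large $k$ if $(z_k)$ is moderate in $\exp\fl^-$.

By Lemmas \ref{structure}(1) and \ref{nil}(2), there is an integer $\nu\geq1$ such that every moderate sequence in $E$ factors as $x_k=y_k^1z_k^1\cdots y_k^\nu z_k^\nu$, with $(y_k^i)$ moderate in $\exp\fl^+$ and $(z_k^i)$ moderate in $\exp\fl^-$. Conjugation by $a_k$ or $b_k$ preserves these two classes of sequences. So $x_k(a_kb_k)^\nu$ is a product of $2\nu$ terms of the two kinds just considered, and it lies in $\Omega'$ for large $k$.

Denote images in $L/N=K\times\R^d$ by bars. Choose a conjugation-invariant neighborhood $B$ of the identity with $B\bar s\subset\bar\Omega'$. Then $B^j\bar s^j\subset\bar\Omega'$ for all $j\geq1$, and $\bar s_0^{-2\nu}\in B^{j_0}$ for some $j_0$. Hence there is $s'\in\Omega'$ with $s_0^{2\nu}s'\in Ns^{j_0}$. Write $(a_kb_k)^\nu s'=n_ks^{j_0}$. Then $(n_k)$ is moderate in $N$, and every moderate $(x_k)$ in $E$ satisfies
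\begin{equation}\label{step1}
x_kn_ks^{j_0}\in\Omega'\quad\text{for all large }k.
\end{equation}

\emph{Step 2.} We remove $n_k$. Let $\psi$ be conjugation by $s$ on $N$, and write $n_k=n_k^-n_k^0n_k^+$ as in Lemma \ref{nil}(3). Let $U\subset N$ be a neighborhood of $e$ with $Us\subset\Omega'$. Take $i_k=2+\lceil C\log k\rceil$, with $C$ so large that $\psi^{-i_k}(n_k^+)\to e$ and $\psi^{i_k}(n_k^-)\to e$. For large $k$,
\begin{align*}
\psi^{-j_0}(n_k^+)^{-1}s^{i_k}&=s^{i_k-1}\,\bigl(\psi^{1-i_k-j_0}(n_k^+)^{-1}s\bigr)\in\Omega',\\
s^{i_k}(n_k^-)^{-1}&=\bigl(\psi^{i_k}(n_k^-)^{-1}s\bigr)\,s^{i_k-1}\in\Omega'.
\end{align*}
Since $(u_0s)\cdots(u_{j-1}s)=u_0\psi(u_1)\cdots\psi^{j-1}(u_{j-1})s^j$, Lemma \ref{nil}(5) gives integers $l_k$, polynomial in $k$, with
\[
\psi^{-j_0-i_k}(n_k^0)^{-1}s^{l_k}\in\Omega'.
\]
Multiply (\ref{step1}) on the right by the first and then the third of these three elements, and on the left by the second. We obtain
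\[
\psi^{i_k}\bigl((n_k^-)^{-1}x_kn_k^-\bigr)\,s^{j_k}\in\Omega',\qquad j_k=j_0+2i_k+l_k .
\]
The integers $j_k$ do not depend on $(x_k)$. Because $i_k=O(\log k)$, the map $(x_k)\mapsto\bigl(\psi^{i_k}((n_k^-)^{-1}x_kn_k^-)\bigr)$ is a bijection of the set of moderate sequences in $E$. This proves the proposition.
\end{proof}

\begin{proposition}\label{lift}
If $\Sigma(\X,\Delta)$ satisfies the LARC, returns, and is controllable on $\Gp$, then it is controllable on $G$.
\end{proposition}

\begin{proof}
For every $g\in G$, controllability on $\Gp$ implies that the open sets $\Omega\cdot g$ and $\Omega^{-1}\cdot g$ meet $\cl\pi(E)$. Hence they meet $\pi(E)$. It is therefore enough to steer $\pi(x')$ to $\pi(x)$ for arbitrary $x,x'\in E$.

Taking $g=e$, we find $s\in\Omega$ of the form $s=\gamma y_0p$, with $\gamma\in\Gamma$, $y_0\in E$ and $p=\exp(TX)$. Apply Lemma \ref{nil}(4) to conjugation by $p$ on $E$. This gives $y_0p=q(yp)q^{-1}$, where $q,y\in E$ and $|p^iyp^{-i}|$ is polynomial in $i$. So $(yp)^j=y_jp^j$, where $y_j\in E$ has size polynomial in $j$. Consequently
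\begin{equation}\label{loop}
x\,\gamma^jp^j\,x'^{-1}=\bigl(xy_j^{-1}q^{-1}\,s^{j-i}\bigr)\bigl(s^iqx'^{-1}\bigr)\qquad(j>i).
\end{equation}

Proposition \ref{growth}, applied to $\Omega^{-1}$, $s^{-1}$ and the constant sequence $x'q^{-1}$, gives an $i$ for which the second factor lies in $\Omega$. Now apply the proposition to $\Omega$ and $s$, and put $j=j_k+i$. The sequence $xy_{j_k+i}^{-1}q^{-1}$ is moderate, so the first factor lies in $\Omega$ for large $k$. The element (\ref{loop}) then belongs to $\Omega$, and it maps $\pi(x')$ to $\pi(x)$.
\end{proof}

\subsubsection{Chief factors of dimension at least two}

We now keep $\Delta$ and $Y$ fixed, and allow $X$ to be replaced by $X'\in X+\ff$. By Lemma \ref{structure}(3), the LARC is preserved. For an ideal $\fa\subset\fe$ of $\fl$, say that $X'$ \emph{returns modulo} $\fa$ if its semigroup $\Omega$ meets $\exp(\fa)L^0$. By Lemma \ref{semi}(1), this depends only on the class of $X'$ modulo $\fa$. Every $X'$ returns modulo $\fe$.

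Suppose that $X'$ returns modulo $\fa$, and let $V=\fa/\fb$ be a chief factor. If $V$ is not expanding, it lies in the image of $\fl^0$, so $X'$ returns modulo $\fb$.

If $V$ is expanding, we use the affine action of Section \ref{homog}. The set
\[
\Theta=\bar\Omega\cap(V\rtimes\bar L^0)
\]
is a nonempty open subsemigroup of $V\rtimes\bar L^0$. It is invariant under left and right multiplication by $h_t=\exp(tY)$, which fixes $0$ and has ratio $e^{t\alpha_V(Y)}$. Returning modulo $\fb$ means that some $\theta\in\Theta$ fixes $0$. The next argument is in the spirit of \cite{BJKS,JS}.

\begin{proposition}\label{rotation}
If $V$ is expanding and $\dim V\ge2$, then $X'$ returns modulo $\fb$.
\end{proposition}

\begin{proof}
Let $\mathcal C\neq\{0\}$ be the closed convex cone generated by the open set $\Theta\cdot0$. Take $\theta,\theta'\in\Theta$, and let $\ell\in\bar L^0$ be the linear part of $\theta$. Then
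\[
\theta h_t\theta'(0)=\theta(0)+\ell h_t\theta'(0)\in\mathcal C .
\]
Let the ratio of $h_t$ tend to infinity along a sequence for which its orthogonal part tends to the identity. Dividing by the ratio gives $\ell\,\theta'(0)\in\mathcal C$. Thus $\ell\mathcal C\subset\mathcal C$. The inverse of an orthogonal map is a limit of its positive powers, so $\ell\mathcal C=\mathcal C$. These elements $\ell$ fill an open subset of the connected group $\bar L^0$, and hence $\mathcal C$ is $\bar L^0$-invariant.

By irreducibility, $\mathcal C$ is either $V$ or a pointed cone. In the second case, average a nonzero vector of $\mathcal C$ over the closure of the group of orthogonal parts. The result spans an invariant line, which is impossible. So $\mathcal C=V$.

Choose $\theta_1,\dots,\theta_r\in\Theta$ such that the vectors $\theta_i(0)$ positively span $V$. Multiplying on the right by suitable $h_t$, we may assume that the $\theta_i$ are isometries. Define $\sigma_0=e$ and $\sigma_{n+1}=\sigma_n\theta_i$, choosing $i$ at each step so that $\sigma_{n+1}(0)-\sigma_n(0)$ has nonpositive inner product with $\sigma_n(0)$. Then $\|\sigma_n(0)\|=O(\sqrt n)$.

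There is $\varepsilon>0$ such that $\exp(v)\theta_i\in\Theta$ for all $i$ and all $\|v\|<\varepsilon$. As the $\theta_i$ are isometries, $\exp(v)\sigma_n\in\Theta$ whenever $\|v\|<n\varepsilon$. For large $n$ we can take $v=-\sigma_n(0)$.
\end{proof}

\subsubsection{Chief factors of dimension one}

\begin{proposition}\label{top}
If $\Sigma(\X,\Delta)$ has no barrier, then $X$ returns modulo $\ff$.
\end{proposition}

\begin{proof}
We work modulo $\ff$. Then $\fe$ is abelian, and $\fl$ acts on it through $\fl/\fn$. Also $\fe=\fl^+\oplus\fl^-$, so all chief factors in $\fe$ are expanding. Let
\[
\mathfrak w=\{w\in\fe:\ \exp(\R w)\subset\cl S\}.
\]
This is an $\Ad(H)$-invariant subspace containing $\Delta\cap\fe$. For $w\in\mathfrak w$ and $t>0$,
\[
\exp(tX+[w,X])=\exp(w/t)\exp(tX)\exp(-w/t)\in\cl S .
\]
Letting $t\to0$ shows that $[X,\mathfrak w]\subset\mathfrak w$. By the LARC, $\mathfrak w$ is an ideal of $\fl$.

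Suppose that $\fe/\mathfrak w$ has a one-dimensional chief factor, with real root $\alpha$. Its $K$-fixed part is a direct summand. So is the generalized $\alpha$-eigenspace of $\R^d$ in that part. Hence there is a nonzero $\lambda\in\mathcal E_\alpha$ vanishing on $\mathfrak w$. Extend it to $\delta\in\mathcal Z_\alpha$ vanishing on $\fl^0$. Since $\Delta$ is invariant under $\ad Y$, we have $\Delta=(\Delta\cap\fl^0)+(\Delta\cap\fe)$. So $\delta(\Delta)=0$, and Lemma \ref{barrier} gives a barrier, a contradiction.

All chief factors between $\fe$ and $\mathfrak w$ therefore have dimension at least two. By Proposition \ref{rotation}, $X$ returns modulo $\mathfrak w$. Since $\exp(\mathfrak w)\Omega\subset\Omega$, the proposition follows.
\end{proof}

On a one-dimensional factor inside $\ff$, the numbers $\theta(0)$ may all have the same sign even though there is no barrier. This is where conjugation is used.

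\begin{proposition}\label{real}
Let $V=\fa/\fb$ be an expanding chief factor of dimension one, with $\fa\subset\ff$ and $\alpha_V(X)\ne0$. If $X'\in X+\ff$ returns modulo $\fa$, then $\Ad(a)X'$ returns modulo $\fb$ for some $a\in\exp\fa$.
\end{proposition}

\begin{proof}
Write $\alpha=\alpha_V$, let $Z\in\fa$ span $V$, and identify $V$ with $\R$. For $\kappa\in\R$ put
\[
X_\kappa=\Ad\bigl(\exp(-\kappa Z/\alpha(X))\bigr)X'\equiv X'+\kappa Z\pmod{\fb}.
\]
Every $X_\kappa$ returns modulo $\fa$. Let $\Theta_\kappa$ be the corresponding semigroup. We work modulo $\fb$, where
\[
\exp(tX_\kappa)=\exp\Bigl(\kappa\int_0^te^{\tau\alpha(X)}d\tau\;Z\Bigr)\exp(tX').
\]
Fix a word $w$ of positive total time, and let $w_\kappa$ be its value for the drift $X_\kappa$. The group $L$ acts on $V$ by positive scalars, so $w_\kappa=\exp(\kappa c_wZ)w_0$ with $c_w>0$. If $w_\kappa$ lies in $V\rtimes\bar L^0$ for one $\kappa$, it does so for all $\kappa$, and then
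\[
w_\kappa(0)=w_0(0)+c_w\kappa .
\]

Choose $w$ with $w_0\in\Theta_0$. Its total time is positive because $\Omega$ is open. Let $\kappa_1$ be the zero of $\kappa\mapsto w_\kappa(0)$. As $\Theta_{\kappa_1}$ is open and nonempty, there is a word $w'$ with $w'_{\kappa_1}\in\Theta_{\kappa_1}$ and $w'_{\kappa_1}(0)\neq0$. For $\kappa$ close to $\kappa_1$ and on the appropriate side, $w_\kappa(0)$ and $w'_\kappa(0)$ have opposite signs. Fix such a $\kappa$.

Take $\theta\in\Theta_\kappa$. If $\theta(0)=0$ we are done. Otherwise choose $\theta'\in\{w_\kappa,w'_\kappa\}$ such that $\theta'(0)$ and $\theta(0)$ have opposite signs. Then $\theta h_t\theta'\in\Theta_\kappa$, and
\[
\theta h_t\theta'(0)=\theta(0)+c\,e^{t\alpha(Y)}\theta'(0),
\]
where $c>0$ is the ratio of $\theta$. This vanishes for some $t\in\R$.
\end{proof}

\subsubsection{Proof of the theorem and first consequences}

\begin{proof}[Proof of Theorem \ref{main}]
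For $g\in\exp\ff$, conjugation by $g^{-1}$ carries the pair $(X,\Ad(g)\Delta)$ to $(\Ad(g^{-1})X,\Delta)$, and $\Ad(g^{-1})X\in X+\ff$. By Lemma \ref{structure}(3), replacing $\Delta$ with $\Ad(g)\Delta$ does not affect the LARC. It affects neither the barriers nor the system on $\Gp$. So (i) implies (ii), by Lemma \ref{barrier}(3).

Assume (ii). By Proposition \ref{top}, $X$ returns modulo $\ff$. Descend along a chief series from $\ff$ to $0$, using Proposition \ref{rotation} or \ref{real} at each expanding factor. We obtain $g\in\exp\ff$ such that $\Ad(g^{-1})X$ returns. Then $\Sigma(\X,\Ad(g)\Delta)$ returns with respect to the generic element $\Ad(g)Y$. By Proposition \ref{lift}, it is controllable.

If no real root occurs in $\ff$, Proposition \ref{real} is never used. So $g=e$, and nondegeneracy is not needed. If $\D$ is inner, the system returns by Proposition \ref{innerreturn} below, and Proposition \ref{lift} applies directly.
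\end{proof}

If $\fe=[\fg,\fg]$, then $\Gp$ is abelian, and on it the LARC implies controllability by Kalman's theorem. This gives a purely algebraic statement.

\begin{corollary}\label{abelian}
Let $G$ be a connected solvable Lie group with $\fe=[\fg,\fg]$.
\begin{enumerate}
\item For nondegenerate $\X$, the system $\Sigma(\X,\Ad(g)\Delta)$ is controllable for some $g\in\exp[\fn,\fe]$ if and only if $\Sigma(\X,\Delta)$ satisfies the LARC and has no barrier.
\item If there are no real roots, $\Sigma(\X,\Delta)$ is controllable if and only if it satisfies the LARC.
\end{enumerate}
\end{corollary}

Item 2 applies to every drift on $R'_{3,\lambda}$, and to every drift on a Borel subgroup of a complex semisimple group. Nondegeneracy cannot be dropped from item 1: by \cite{DJ}, a one-input system on the affine group with nilpotent $\D$ is controllable under the LARC. The conjugation cannot be dropped either.

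\begin{example}\label{example}
Let $G$ be simply connected, and let $\fg$ have basis $T,P,Q,Z$ with nonzero brackets
\[
[P,Q]=Z,\qquad [T,P]=P,\qquad [T,Q]=Q,\qquad [T,Z]=2Z.
\]
Take $\D=\operatorname{diag}(0,1,2,3)$ and $\Delta_\kappa=\operatorname{span}\{T+\kappa Z,\ P+Q\}$. Here $\fe=[\fg,\fg]$ and $\ff=\R Z$, and the $\Delta_\kappa$ are exactly the conjugates of $\Delta_0$ under $\exp\ff$. We claim that $\Sigma(\X,\Delta_\kappa)$ is controllable if and only if $\kappa<0$.

The group $L$ acts on $\R^2$, with $X,T,P,Q,Z$ inducing the vector fields
\[
x\partial_x+3z\partial_z,\qquad x\partial_x+2z\partial_z,\qquad \partial_x,\qquad -x\partial_z,\qquad \partial_z .
\]
As $G$ is transitive and $X$ fixes the origin, the system projects onto
\[
\dot x=x+u_1x+u_2,\qquad \dot z=3z+u_1(2z+\kappa)-u_2x .
\]
The function $w=z+(x^2+\kappa)/2$ satisfies
\[
\dot w=(3+2u_1)w-\tfrac12(x^2+3\kappa).
\]
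For $\kappa\ge0$ the region $w\le0$ is invariant, so the system is not controllable.

On the other hand, the drift is nondegenerate and the LARC holds. The only $\D$-invariant ideals with quotient $\aff$ are $\operatorname{span}\{P,Z\}$ and $\operatorname{span}\{Q,Z\}$, and neither is a barrier. By Corollary \ref{abelian}, some $\kappa$ gives a controllable system, and it must be negative. Conjugation by $\exp(tT)$ preserves $\X$ and sends $\Delta_\kappa$ to $\Delta_{e^{2t}\kappa}$, which proves the claim.
\end{example}

\begin{remark}
In dimension three $\ff=0$. For $\dim\Delta=1$, Corollary \ref{abelian} agrees with \cite[Theorem 4.1]{AD} wherever it applies. For $\dim\Delta=2$ it differs from the statement in the arXiv version of \cite{AD} in the following subcases, written in the notation of that paper. On $\mathfrak r_2$, with $\D^*=\operatorname{diag}(0,1)$ and $\Delta=\operatorname{span}\{(1,0),(0,e_1)\}$, the ideal $\R e_1$ is a barrier. On $\mathfrak r_{3,1}$, with $\D^*=\operatorname{diag}(1,2)$ and $\Delta=\operatorname{span}\{(1,0),(0,e_1+e_2)\}$, there is no barrier and the system is controllable.
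\end{remark}

\subsection{The number of inputs}

Let $m(G,\X)$ be the least number of control vectors that give a controllable system with drift $\X$. Let $r(G,\X)$ be the least number that give the LARC. Conjugation does not change the number of inputs, so Theorem \ref{main} leads to an exact formula.

\begin{theorem}\label{inputs}
Let $\X$ be a nondegenerate linear vector field on a connected amenable Lie group $G$. Then
\[
m(G,\X)=\max\bigl\{\,r(G,\X),\ m(\Gp,\X),\ 1+\mu_\alpha\ \ (\alpha\text{ a real root})\,\bigr\}.
\]
Moreover $\mu_\alpha\le r(G,\X)$. In particular, if $\Gp$ is abelian, $m(G,\X)$ equals $r(G,\X)+1$ when some $\mu_\alpha$ equals $r(G,\X)$, and equals $r(G,\X)$ otherwise.
\end{theorem}

\begin{proof}
If $X,Y_1,\dots,Y_m$ generate $\fl$, no nonzero element of $\mathcal Z_\alpha$ vanishes on all of them. This gives $\mu_\alpha\le r(G,\X)$. For a controllable system, Lemma \ref{barrier} shows that the map
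\begin{equation}\label{ev}
\mathcal Z_\alpha\to\R^m,\qquad \delta\mapsto(\delta(Y_1),\dots,\delta(Y_m))
\end{equation}
is injective. So $m(G,\X)$ is at least the stated maximum.

Now let $m$ be that maximum, and choose $m$ vectors that control $\Gp$. The kernel of $G\to\Gp$ has a nilpotent Lie algebra $\fe'$, which is an ideal of $\fl$ with $\fe\subset\fe'\subset\fn$. The lifts $(Y_1,\dots,Y_m)$ of our vectors to $\fg$ form an affine space. The LARC and the injectivity of each map (\ref{ev}) are Zariski open conditions on this space. We show that each of them holds somewhere. Then one lift satisfies them all, and Theorem \ref{main} finishes the proof.

Given $\alpha$, we may assume $\alpha(Y_1)\ne0$, by the LARC on $\Gp$. The elements of $\mathcal Z_\alpha$ vanishing at $Y_1$ restrict isomorphically onto $\mathcal E_\alpha$. Since $m-1\ge\mu_\alpha$, adding suitable elements of $\fe$ to $Y_2,\dots,Y_m$ makes (\ref{ev}) injective.

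For the LARC we use the argument of Gasch\"utz \cite{Ga}. By induction along a chief series of $\fe'$, it suffices to lift through an abelian minimal ideal $V$ a tuple that, together with $X$, generates $\fl/V$. A lift fails to generate $\fl$ with $X$ exactly when it lies in a subalgebra that contains $X$ and is complementary to $V$. If such complements exist, they form an affine space over the cocycles $\fl/V\to V$ vanishing at $X$. Each complement contains exactly one lift, and is generated by that lift and $X$. We thus get an injective affine map from the complements to the lifts. It is onto only if the space of complements has dimension $m\dim V$. In that case it would be onto for every generating tuple of $\fl/V$, contradicting $m\geq r(G,\X)$.
\end{proof}

\subsection{The inner case}

Suppose that $\D=\ad A$ with $A\in\fg$. On a matrix group the system reads $\dot g=Ag-gA+\sum u_jY_jg$. Recall that $A$ is \emph{regular} if the generalized kernel of $\ad A$ has the least possible dimension. Regular elements form an open dense set.

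\begin{theorem}\label{inner}
Let $G$ be a connected solvable Lie group and $\D=\ad A$, with $A$ regular. Then $\Sigma(\X,\Delta)$ is controllable if and only if it satisfies the LARC and $\Delta$ lies in no subalgebra of codimension one.
\end{theorem}

\begin{theorem}\label{kalman}
Let $G$ be any connected Lie group. The LARC implies controllability for all linear systems on $G$ with inner derivation if and only if $\fg$ has no quotient isomorphic to one of the following:
\begin{enumerate}
\item $\aff$;
\item a noncompact simple Lie algebra;
\item a Euclidean algebra $\mathfrak k\ltimes\R^n$, where $n\ge2$ and $\mathfrak k\subset\mathfrak{so}(n)$ is irreducible.
\end{enumerate}
\end{theorem}

Besides the compact and the nilpotent groups, the condition of Theorem \ref{kalman} holds for $R'_{3,\lambda}$, for all complex solvable groups, and for the connected similarity groups of $\R^n$ with $n\geq2$.

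The element $X-A$ is central in $\fl$. We identify $L$ with $\widetilde G\times\R$ by $(g,t)=g\exp t(X-A)$. This element acts on $\widetilde G$ by $x\mapsto gx\exp(-tA)$. Define
\[
\tau(g)=\inf\{t:\ (g,t)\in S\},\qquad g\in\widetilde G.
\]
The function $\tau$ is nonnegative and subadditive, and it vanishes on $H$.

\begin{proposition}\label{innerreturn}
Let $G$ be amenable and $\D=\ad A$, and assume the LARC. There is no barrier if and only if $\Delta$ lies in no subalgebra of codimension one. In that case the system returns and $\tau$ is bounded on compact sets. If in addition $\tau(\exp jA)=o(j)$, the system is controllable.
\end{proposition}

\begin{proof}
A barrier gives a subalgebra of codimension one containing $\Delta$. Conversely, given such a subalgebra, the quotient of $\fg$ by the largest ideal inside it is $\R$, $\aff$ or $\mathfrak{sl}_2(\R)$ \cite{Ho}. The first is excluded by the LARC, since all ideals are $\D$-invariant. The third is excluded by amenability. The second is a barrier.

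Assume there is no barrier. A half-space containing the subspace $\Delta$ contains it in its boundary. So Theorem \ref{lawson} applies to $\{A\}\cup\Delta$, and $S$ projects onto $\widetilde G$. By Lemma \ref{semi}(1), so does the open set $\Omega$. Hence $\tau$ is locally bounded, and $\Omega$ contains an element $(e,t)$. This element lies in $L^0$, so the system returns.

The $t$ with $(e,t)\in\Omega$ form a nonempty open subsemigroup of $(0,\infty)$, which contains a half-line $[t_1,\infty)$. Thus $(g,t)\in\Omega$ whenever $t>\tau(g)+t_1$. If $\tau(\exp jA)=o(j)$, then for any $x,y\in\widetilde G$ and large $j$ we have $(y\exp(jA)x^{-1},j)\in\Omega$. This element maps $x$ to $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{inner}]
In a solvable Lie algebra, an element is regular when no nonzero weight of the complexified adjoint representation vanishes on it. So $\X$ is nondegenerate, and necessity follows from Lemma \ref{barrier} and Proposition \ref{innerreturn}. For sufficiency we prove that $\tau(\exp jA)=O(\sqrt j)$.

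Let $\fm\subset[\fg,\fg]$ be the stable term of the lower central series of $\fg$. The LARC gives $\Delta+[\fg,\fg]=\fg$, and so $\Delta+\fm=\fg$. Choose $B\in\Delta$ with $B\equiv A$ modulo $\fm$. Then $B$ is regular, and the generalized kernel $\mathfrak c$ of $\ad B$ is a Cartan subalgebra. The other generalized eigenspaces of $\ad B$ generate $\fm$, so $\mathfrak c\cap\fm\subset[\fm,\fm]$.

The Cartan subalgebras of $\fg$ are conjugate under $\exp\fm$ \cite[VII, \S3.4]{Bo}. Hence $A$ is conjugate to some $A'\in B+(\mathfrak c\cap\fm)$. Write $\exp A'=nh$, with $h=\exp B\in H$ and $n\in\exp[\fm,\fm]$. Then
\[
\exp(jA')=n_jh^j,\qquad n_j=\prod_{i=0}^{j-1}h^inh^{-i},
\]
and it suffices to bound $\tau(n_j)$.

Fix a basis $W_1,\dots,W_d$ of $\fm$. Among the vectors $\Ad(h^i)W_a$ with $0\le i<j$, choose $Z_1,\dots,Z_d$ with determinant of maximal absolute value. By Cramer's rule, every such vector is a combination of the $Z_b$ with coefficients in $[-1,1]$. Each $\log(h^inh^{-i})$ is therefore a combination of the brackets $[Z_a,Z_b]$, with coefficients bounded independently of $i$ and $j$.

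Let $F$ be the free nilpotent Lie group with Lie algebra generators $z_1,\dots,z_d$, of class at least two and at least that of $\fm$. Map it to $\exp\fm$ by $z_b\mapsto Z_b$. Then $n_j$ is the image of a product of $j$ exponentials of bounded elements of degree two. The dilation $z_b\mapsto j^{-1/2}z_b$ divides each of these elements by $j$. By Lemma \ref{nil}(1), it takes the product into a fixed compact set.

Apply Lemma \ref{nil}(2) and dilate back. We find that $n_j$ is a product of a bounded number of factors $\exp(tZ_b)$ with $t=O(\sqrt j)$. Each $Z_b$ is conjugate under $H$ to some $W_a$, so
\[
\tau(\exp tZ_b)=\tau(\exp tW_a)\le C(1+|t|).
\]
Hence $\tau(n_j)=O(\sqrt j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{kalman}]
Suppose that $\fg$ has a quotient $\mathfrak q$ in the list. Then $G$ maps onto the adjoint group $Q$ of $\mathfrak q$. It suffices to find on $Q$ a noncontrollable system with inner derivation that satisfies the LARC. Indeed, lifting $A$ and taking the full preimage of $\Delta$ gives such a system on $G$.

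For $\aff$, take the vector field $x+1$ as $A$, let $\Delta$ be spanned by the vector field $x$, and apply Lemma \ref{barrier}(3). In the other two cases, $Q$ acts by isometries on a symmetric space of noncompact or Euclidean type. Let $\Delta$ be the isotropy algebra of a point $o$, and let $A$ generate the transvections along a unit speed geodesic through $o$. The subalgebra $\Delta$ is maximal and is not normalized by $A$, so the LARC holds. Every $(g,t)\in S$ satisfies $\operatorname{dist}(o,g\cdot o)\le t$. To steer $e$ to $\exp A$, the element $g$ would have to act as $\exp((t+1)A)$, which moves $o$ by the distance $t+1$. So the system is not controllable.

Conversely, suppose that $\fg$ has no quotient in the list. Then $G$ is amenable and there are no barriers. By Theorem \ref{main}, it remains to prove controllability on $\Gp$.

We claim that the Lie algebra of $\Gp$ is the product of a compact semisimple algebra and a nilpotent one. By induction, it suffices to prove this for a quotient $\mathfrak q$ of that algebra with an abelian minimal ideal $V$ such that $\mathfrak q/V$ has the stated form. Let $\mathfrak s$ be a Levi subalgebra and $\mathfrak r$ the radical of $\mathfrak q$. If $V$ is central, then $\mathfrak r$ is nilpotent, and $[\mathfrak s,\mathfrak r]=0$ by complete reducibility.

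If $V$ is not central, it has a complementary subalgebra. When $\mathfrak s$ acts nontrivially on $V$, take the sum of $\mathfrak s$ and its centralizer in $\mathfrak r$. Otherwise some $W\in\mathfrak r$ acts nontrivially, hence invertibly, on $V$, and we take the generalized kernel of $\ad W$. Since $V$ is not expanding, $\mathfrak q$ acts on it by skew-symmetric maps. So $\mathfrak q$ has a Euclidean quotient, a contradiction. This proves the claim.

By the LARC, $\Delta$ projects onto the nilpotent factor. The universal covering of $\Gp$ is thus the product of a compact subgroup and the image of $H$. By Proposition \ref{innerreturn}, the function $\tau$ of the induced system is bounded, and that system is controllable.
\end{proof}

\end{document}
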